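\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\mba}{\mathbf{a}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\seralm}{\textup{\textsc{S-eralm}}}
\newcommand{\rseralm}{\textup{\textsc{RS-eralm}}}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
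\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Sharp Sample Sizes for Sampling-Based Methods\\ over Transport Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many entries a block coordinate descent-type method must sample per iteration to approach stationarity over a product of transport polytopes. The existing guarantee for the \seralm\ method of Hu, Li, Liu, and Meng presupposes that all sampled subproblems are feasible and that all kernel matrices obey spectral bounds. We remove both hypotheses and determine the worst-case behavior of the method. Consider $K\times K$ blocks with nearly uniform marginals, $n_s$ samples per block update, and polynomially many iterations. The subproblems are feasible once $n_s$ exceeds a multiple of $K\log K$. For $K\log^2K\le n_s\le K^2/2$, the best average stationarity violation that can be guaranteed has exact order $\log(K^2/n_s)/\log K$. It therefore vanishes for all smooth objectives with bounded gradient entries if and only if $n_s=K^{2-o(1)}$. The obstruction comes from the exact marginal constraints in the subproblems. We relax these constraints and restore them afterwards. The resulting method attains the violation $\calO(\sqrt{K/n_s})$ for arbitrary marginals, keeps all iterates feasible, and uses an explicit number of Sinkhorn-type subiterations.
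\end{abstract}

\section{Introduction}

We study the multi-block problem
\begin{equation}\label{eq:prob}
\min~f(X_1,\ldots,X_N),\quad\text{s.t.}~X_i\in\calU(\mba_i,\mbb_i),~i=1,\ldots,N,
\end{equation}
where $\mba_i\in\R^{m_i}$ and $\mbb_i\in\R^{n_i}$ are probability vectors with positive entries and
$$\calU(\mba_i,\mbb_i):=\{T\in\R_+^{m_i\times n_i}\mid T\one=\mba_i,~T^\top\one=\mbb_i\}.$$
The function $f$ has a Lipschitz gradient and need not be convex. Models of strictly correlated electrons \cite{CFM,HCL} and the Gromov--Wasserstein problem \cite{SparGW} have this form. Throughout, $K$ denotes the largest of the dimensions $m_i$, $n_i$.

Standard block methods, such as the block conditional gradient method \cite{BPS} and proximal alternating linearized minimization \cite{BST}, work with all $m_in_i$ entries of a partial gradient in every update. To avoid this, Hu, Li, Liu, and Meng \cite{HLLM} introduced the sampling-based entropy regularized alternating linearized minimization (\seralm) method. It draws about $n_s$ entries, favoring those that are large in the current iterate. It then solves an entropy regularized optimal transport (OT) problem \cite{Cuturi} on the sample and moves toward the solution. Their main theorem \cite[Theorem 2]{HLLM} bounds the average stationarity violation under two hypotheses on the run itself. First, every sampled subproblem must be feasible. Second, every kernel matrix must have spectral norm at least of order $K^\nu$ for some $\nu>1/2$, and both it and its sampled version must be well conditioned. With $n_s$ of order $K^{3-2\nu}\log^4K$, the violation then vanishes as $K\to\infty$ \cite[Corollary 2]{HLLM}. Conditions for feasibility were left open, as was a theoretical explanation of the benefit of sampling from the iterates.

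Related guarantees for sparsified kernels are also conditional. Those in \cite{SparSink,SparGW} use the same type of spectral hypothesis. The recent one in \cite{SROT}, for semi-relaxed OT, assumes kernel entries bounded below by a constant. For linear objectives, sampled linear programs are analyzed in \cite{AM} relative to a program that depends on the sampling distribution, and methods with random working sets are studied in \cite{FP,XWZ}. The sample-and-reweight algorithms of Clarkson \cite{Clarkson} for linear programming and of Assadi \cite{Assadi} for matching need only nearly linear samples. However, they examine all constraints or edges in each round to update the weights, which here would require the full gradient. We are not aware of an earlier bound for \seralm\ that is free of hypotheses on the run, or of a lower bound for it.

\subsection{Contributions and organization}

We first bound the average stationarity violation of the unmodified \seralm\ method under conditions on the input only (Theorem \ref{thm:upper}). Feasibility of the subproblems becomes a conclusion, and no spectral condition is used. For nearly uniform marginals, the bound is $\calO(\log(K^2/n_s)/\log K)$ (Corollary \ref{cor:upper}).

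We then show that this order is optimal, already for linear objectives and for every step size and regularization parameter (Theorem \ref{thm:lower}). Thus $n_s=K^{2-o(1)}$ is necessary and sufficient for a vanishing worst-case violation. If the sampling probabilities ignore the iterates, even $n_s=K^2/4$ is insufficient (Remark \ref{rem:gamma}).

Finally, we pass this barrier with a variant whose subproblems have relaxed marginals. It reaches violation $\calO(\beta)$ with $(m_i+n_i)/\beta^2$ samples per block update (Theorem \ref{thm:relaxed} and Corollary \ref{cor:relaxed}). This sample size has no logarithmic factor and depends on neither the marginals nor the Lipschitz constant. The subproblems are always feasible and need not be solved exactly.

Section \ref{sec:prelim} collects notations and tools. Section \ref{sec:alg} describes the two methods, and section \ref{sec:conv} states the results. Section \ref{sec:concl} concludes. All proofs are given in the appendices, where we also indicate the origin of the ideas we borrow.

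\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Vectors and matrices are written in bold lower case and in upper case, respectively, and their entries in regular lower case. Inequalities, minima, powers, $\exp$, $\log$, and the division $\oslash$ act entrywise. We set $\log_+z:=\max\{\log z,0\}$. A \emph{plan} is an element of a transport polytope. An index set $\calI$ is viewed as a bipartite graph between rows and columns, and $\calN(A)$ is the set of neighbors of a row set or column set $A$. We write $\mba(A):=\sum_{j\in A}a_j$. The constants $\mu$ and $\underline\mu$ are the largest and smallest entries among all the marginals $\mba_i$, $\mbb_i$.

\subsection{Negative entropy and plans with a given support}

The negative entropy is $h(Y):=\sum_{j,k}y_{jk}(\log y_{jk}-1)$. If $Y\in\R_+^{m\times n}$ has total mass $z\le1$, Jensen's inequality gives
\begin{equation}\label{eq:entropy}
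0\le-h(Y)\le z+z\log(mn/z)\le1+\log(mn).
\end{equation}
We also use the supply-demand theorem \cite{Gale}. Let $\mba$ and $\mbb$ be nonnegative vectors with equal sums. A nonnegative matrix with these marginals and support in $\calI$ exists if and only if $\mba(A)\le\mbb(\calN(A))$ for every row set $A$.

\subsection{Concentration inequalities}

The first two facts below are the Chernoff and Azuma--Hoeffding inequalities; see \cite{McDiarmid}. For an adapted sequence $Z_1,\ldots,Z_n$, let $\bar Z_l$ be the expectation of $Z_l$ given the past.
\begin{itemize}
\item[(C1)] If $Z$ is a sum of independent variables in $[0,c]$ and $\E Z\ge z$, then $\PP(Z\le(1-\epsilon)z)\le\exp(-\epsilon^2z/(2c))$ for $\epsilon\in(0,1)$.
\item[(C2)] If each $Z_l$, given the past, lies in an interval of length $c$, then each of $\pm\sum_l(Z_l-\bar Z_l)$ exceeds $x>0$ with probability at most $\exp(-2x^2/(nc^2))$.
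\item[(C3)] If $Z_l\in[0,1]$, then $\sum_l\bar Z_l\le2\sum_lZ_l+2\log(1/\delta)$ with probability at least $1-\delta$.
\end{itemize}
To see (C3), note that $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\exp(\sum_l(\bar Z_l/2-Z_l))$ has expectation at most one, and Markov's inequality applies.

\section{Algorithmic developments}\label{sec:alg}

Both methods start from a feasible $X^{(0)}$ and visit the blocks cyclically. For block $i$ in iteration $t$, they use sampled entries of
$$C_i^{(t)}:=\nabla_if\big(X_1^{(t+1)},\ldots,X_{i-1}^{(t+1)},X_i^{(t)},\ldots,X_N^{(t)}\big)$$
to build a plan $\tilde X_i^{(t+1)}$. With a step size $\alpha\in(0,1]$, they then set
\begin{equation}\label{eq:update}
X_i^{(t+1)}:=(1-\alpha)X_i^{(t)}+\alpha\tilde X_i^{(t+1)}.
\end{equation}
When discussing a single block update, we drop $i$ and $t$.

The gradient is bounded on the feasible region. Adding a multiple of $\inner{\one\one^\top,X_i}$ to $f$ does not change problem \eqref{eq:prob}. We therefore assume, without loss of generality, that all entries of all $\nabla_if$ lie in $[0,G]$ on the feasible region, for some $G>0$.

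\subsection{The \seralm\ method}

Given a reference plan $H$, an interpolation factor $\gamma$, and a sampling parameter $n_s=n_{s,i}$, define
\begin{equation}\label{eq:sampling}
w_{jk}:=\frac{\sqrt{a_jb_k}}{\sum_{j',k'}\sqrt{a_{j'}b_{k'}}},\qquad p_{jk}:=\gamma h_{jk}+(1-\gamma)w_{jk},\qquad\pi_{jk}:=\min\{1,n_sp_{jk}\}.
\end{equation}
The sample $\calI$ contains each $(j,k)$ independently with probability $\pi_{jk}$. The effective cost is $\hat c_{jk}:=c_{jk}+\lambda\log\pi_{jk}$, where $\lambda>0$ is the regularization parameter. The sampled kernel $\hat\Psi$ has entries $\exp(-\hat c_{jk}/\lambda)$ on $\calI$ and zeros elsewhere.

The \seralm\ method \cite[Algorithm 2]{HLLM} takes $H=X_i^{(t)}$ and lets $\tilde X$ be the solution of
\begin{equation}\label{eq:sub}
\min_Y~\inner{\hat C,Y}+\lambda h(Y),\quad\text{s.t.}~Y\in\calU(\mba,\mbb),~Y_{\calI^c}=0.
\end{equation}
To have the iteration defined in all cases, we set $\tilde X:=X_i^{(t)}$ if \eqref{eq:sub} is infeasible.

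\subsection{A variant with relaxed marginals}

In subproblem \eqref{eq:sub}, mass moves only along alternating cycles. A useful entry may thus receive almost no mass unless several other useful entries are drawn together with it, and its sampling probability then fails to grow. Penalizing the marginals allows a single entry to receive mass on its own.

Choose $\beta\in(0,1/2]$, put $\tau:=2G/\beta$, and let $\phi(z;a):=\tau\int_0^z\log_+(e^\beta y/a)\,\mathrm{d}y$. This penalty vanishes for $z\le e^{-\beta}a$ and has slope $2G$ at $z=a$. We replace \eqref{eq:sub} by
\begin{equation}\label{eq:rsub}
\min_{Y\ge0,~Y_{\calI^c}=0}~\inner{\hat C-G\one\one^\top,Y}+\lambda h(Y)+\sum_j\phi\big((Y\one)_j;a_j\big)+\sum_k\phi\big((Y^\top\one)_k;b_k\big).
\end{equation}
This is an unbalanced OT problem, to which the scaling scheme of \cite{CPSV} applies. With $\Xi:=e^{G/\lambda}\hat\Psi$ and the convention $a/0=+\infty$, the scheme reads
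\begin{equation}\label{eq:sinkhorn}
\check\uu:=\min\big\{1,e^{-\beta}\mba\oslash(\Xi\check\vv)\big\}^{\tau/(\tau+\lambda)},\qquad\check\vv:=\min\big\{1,e^{-\beta}\mbb\oslash(\Xi^\top\check\uu)\big\}^{\tau/(\tau+\lambda)}.
\end{equation}
We stop after
$$s_{\max}:=\lceil(1+\tau/\lambda)\log(4\tau/\lambda)\rceil$$
subiterations and then fill in the missing mass, in the spirit of \cite{AWR,Quanrud}. We also give the reference plan its own step size $\sigma$. The choice $\sigma=\alpha$ yields $H_i^{(t)}=X_i^{(t)}$, which is the sampling rule of \cite{HLLM}. The resulting relaxed \seralm\ (\rseralm) method is Algorithm \ref{alg:rs}.

\begin{algorithm}[t]
\caption{The \rseralm\ method for problem \eqref{eq:prob}.}\label{alg:rs}
\begin{algorithmic}[1]
\REQUIRE Feasible $X^{(0)}$, parameters $\alpha,\beta,\gamma,\lambda,\sigma$, $\{n_{s,i}\}_{i=1}^N$, $t_{\max}$.
\STATE Set $H^{(0)}:=X^{(0)}$.
\FOR{$t=0,\ldots,t_{\max}-1$ and, for each $t$, $i=1,\ldots,N$}
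\STATE Draw $\calI$ according to \eqref{eq:sampling} with $H=H_i^{(t)}$, and form $\Xi$.
\STATE Starting from $\check\vv=\one$, apply \eqref{eq:sinkhorn} $s_{\max}$ times. Set $Y':=e^{-\beta/2}\Diag(\check\uu)\,\Xi\,\Diag(\check\vv)$.
\STATE Use the north-west corner rule to get $Y''\ge0$ with marginals $\mba_i-Y'\one$ and $\mbb_i-Y'^\top\one$. Set $\tilde X_i^{(t+1)}:=Y'+Y''$.
\STATE Update $X_i^{(t+1)}$ by \eqref{eq:update}, and set $H_i^{(t+1)}:=(1-\sigma)H_i^{(t)}+\sigma\tilde X_i^{(t+1)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexities}

In both methods, a block update evaluates $|\calI|$ gradient entries, and $\E|\calI|\le n_{s,i}$. One subiteration costs $\calO(|\calI|+m_i+n_i)$ operations. The matrix $Y''$ has fewer than $m_i+n_i$ nonzero entries and needs no gradient information. As in \cite{HLLM}, drawing $\calI$ directly costs $\calO(m_in_i)$ operations, and the iterates may fill in over time. Our results concern the number of gradient entries per update and the size of the subproblems.

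\section{Convergence analysis}\label{sec:conv}

Following \cite{HLLM}, we measure the stationarity violation by $R:=\sum_{i=1}^NR_i$, where
$$R_i(X):=\max_{T\in\calU(\mba_i,\mbb_i)}\inner{\nabla_if(X),X_i-T}.$$
At feasible points, $0\le R\le NG$, and $R=0$ characterizes the Karush--Kuhn--Tucker points. We write $\bar R:=t_{\max}^{-1}\sum_{t=0}^{t_{\max}-1}R(X^{(t)})$ for the average violation.

\begin{assumption}\label{as:lip}
Each block is equipped with a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, in which $\calU(\mba_i,\mbb_i)$ has diameter at most $2\bar d$. There is an $L>0$ such that, for all $i$ and all feasible $X$, $X'$,
$$\|\nabla_if(X)-\nabla_if(X')\|_*\le L\Big(\sum_{l=1}^N\|X_l-X_l'\|^2\Big)^{1/2}.$$
\end{assumption}

For the Frobenius norm, this is \cite[Assumption 1]{HLLM}, with the same $\bar d$. For the entrywise $\ell_1$ norm, one may take $\bar d=1$.

Let $\gamma\in(0,1)$ and $\delta\in(0,1/2]$, and let $\Delta>0$ be an upper bound for $f(X^{(0)})-\min f$. We use the constants
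\begin{gather*}
q:=\min\Big\{1,\min_{i,j,k}(1-\gamma)n_{s,i}w_{i,jk}\Big\},\qquad\chi:=\max_i\frac{m_i+n_i}{\gamma n_{s,i}},\qquad\kappa:=\frac{\gamma K}{1-\gamma},\\
\ell:=\log\frac{eK^2}{q\underline\mu},\qquad\delta_0:=4K\exp\Big(-\frac{q}{160\mu}\Big).
\end{gather*}
Note that $\pi_{jk}\ge q$ in every update. For an integer $W\ge1$, define
$$\calE_W:=\frac{\Delta}{\alpha t_{\max}}+2L\bar d^2N(2\sqrt NW+1)\alpha+G\sqrt{\frac{N\log(2/\delta)}{2t_{\max}}}+N\lambda\ell.$$
The step size of \cite{HLLM}, which is required to be at most one, is
\begin{equation}\label{eq:alpha}
\alpha=\frac1{\bar d}\sqrt{\frac{\Delta}{2LN(2\sqrt N+1)t_{\max}}}.
\end{equation}
With this choice, the first two terms of $\calE_1$ sum to at most $2\bar d(2N+1)\sqrt{L\Delta/t_{\max}}$, the leading term in \cite[Theorem 2]{HLLM}.

We begin with the unmodified method. The next theorem and its corollary are proved in Appendix \ref{app:upper}.

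\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:lip} holds, and run the \seralm\ method for $t_{\max}$ iterations.
\begin{itemize}
\item[(i)] All subproblems are feasible with probability at least $1-Nt_{\max}\delta_0$.
\item[(ii)] If $q\ge4\sqrt\mu$, then, with probability at least $1-\delta$, for every integer $r\ge1$,
\begin{equation}\label{eq:upper}
\bar R\le\frac{4NG}{r}+q^{-r}\Big[\calE_1+NG\big(3\sqrt\chi+\delta_0\big)\Big].
\end{equation}
\end{itemize}
\end{theorem}

For the asymptotic statement, we consider a family of problems with $K\to\infty$.

\begin{assumption}\label{as:family}
The parameters $N$ and $\gamma$ are fixed, $G$ and $\Delta$ are bounded, and all entries of the marginals are $\Theta(1/K)$. Moreover, $L\bar d^2=\calO(K^\theta)$ for some $\theta\ge0$.
\end{assumption}

\begin{corollary}\label{cor:upper}
Suppose that Assumptions \ref{as:lip} and \ref{as:family} hold. Run the \seralm\ method with $n_{s,i}\equiv n_s\le K^2/2$, the step size \eqref{eq:alpha}, $t_{\max}=\Theta(K^\eta)$, and $\lambda=\calO(K^{-\zeta})$, where $\eta>\theta$ and $\zeta>0$. Then, with probability tending to one,
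$$\bar R=\calO\left(\frac{\log(K^2/n_s)}{\log K}\right).$$
If $n_s\ge cK\log K$ for a sufficiently large constant $c$, then all subproblems are feasible with probability tending to one.
\end{corollary}

\begin{remark}
The order $K\log K$ for feasibility is optimal. With uniform marginals, $X^{(0)}=\mba\mbb^\top$, and $n_s\le\frac12K\log K$, the first sample misses a row with probability tending to one.
\end{remark}

\begin{remark}
The spectral hypothesis \cite[Assumption 3]{HLLM} requires that $\Psi=\exp(-C/\lambda)$ have spectral norm $\|\Psi\|_2\ge(m+n)^\nu/c_1$ and condition number at most $c_2$. When $C\ge0$, the entries of $\Psi$ are at most one, a bound that the variance estimate in \cite{HLLM} also uses. Then
$$\min\{m,n\}\,\|\Psi\|_2^2/c_2^2\le\|\Psi\|_F^2\le mn,$$
so that $c_1c_2\ge(m+n)^{\nu-1/2}$. Since $\nu>1/2$, the constants $c_1$ and $c_2$ cannot both stay bounded as $K\to\infty$, which \cite[Corollary 2]{HLLM} requires. Corollary \ref{cor:upper} allows the step size, regularization, and iteration number of that corollary, and needs no such hypothesis.
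\end{remark}

Unlike the sampling errors in \cite[Theorem 2]{HLLM}, those in \eqref{eq:upper} do not vanish with $\lambda$. The following result, proved in Appendix \ref{app:lower}, shows that this is unavoidable.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$ and $\eta>0$. Let $K$ be sufficiently large and $K\log^2K\le n_s\le K^2/2$. There exist a linear objective on two $K\times K$ blocks with uniform marginals and $G=2$, and a feasible $X^{(0)}$, with the following property. For every $\lambda>0$ and $\alpha\in(0,1]$, with probability at least $1-2/K$, the \seralm\ method with $n_{s,i}\equiv n_s$ meets only feasible subproblems in its first $\lfloor K^\eta\rfloor$ iterations, and
$$R(X^{(t)})\ge\frac{1}{96(\eta+3)}\cdot\frac{\log(K^2/n_s)}{\log K}\quad\text{for all}~0\le t\le K^\eta.$$
\end{theorem}

These instances satisfy Assumptions \ref{as:lip} and \ref{as:family} with $\theta=0$, so Corollary \ref{cor:upper} is sharp up to a constant factor. In particular, at the sample size $n_s=\lfloor K^{1.5}\rfloor$ used in the experiments of \cite{HLLM}, the worst-case violation stays bounded away from zero.

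\begin{remark}\label{rem:gamma}
The condition $\gamma>0$ is essential. Take $\gamma=0$, one block with uniform marginals, $f(X)=\inner{\one\one^\top-I,X}$, $X^{(0)}=\one\one^\top/K^2$, and $n_s\le K^2/4$. Then $R(X)=1-\Tr X$. By (C2), a sample contains more than $K/2$ diagonal entries with probability at most $e^{-K/8}$. Hence $R(X^{(t)})\ge1/2$ for all $t\le t_{\max}$, with probability at least $1-t_{\max}e^{-K/8}$. For $\gamma\in(0,1)$ and $n_s=K^2/4$, Corollary \ref{cor:upper} gives $\bar R=\calO(1/\log K)$ instead. This is a provable advantage of sampling from the iterates, a question raised in \cite[section 6]{HLLM}.
\end{remark}

We now turn to the relaxed method, for which the marginals are unrestricted. The proofs are in Appendix \ref{app:relaxed}.

\begin{theorem}\label{thm:relaxed}
Suppose that Assumption \ref{as:lip} holds. Run the \rseralm\ method with $\lambda\ell\le G$ and $0<\sigma\le\min\{1/2,1/(\beta\kappa)\}$. Then the method is well defined and all its iterates are feasible. For any integer $W\ge1$ with $t_{\max}\ge W\log(2/\delta)$, with probability at least $1-\delta$,
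\begin{equation}\label{eq:relaxed}
\bar R\le\calE_W+NG\left[5\beta+\frac{96\chi}{\beta}\Big(2+\frac{\log(2+\kappa)}{\sigma W}\Big)\right].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:relaxed}
Suppose that Assumption \ref{as:lip} holds, and let $\calL:=\max\{1,L\bar d^2\}$. Given $\beta\in(0,1/2]$, run the \rseralm\ method with
$$\lambda=\beta G/\ell,\qquad\alpha=\beta/(\calL W),\qquad t_{\max}=\lceil\calL W\beta^{-2}\log(2/\delta)\rceil,$$
and with either of the following choices:
\begin{itemize}
\item[(i)] $n_{s,i}\ge(m_i+n_i)/\beta^2$, $\sigma=1/(2+\beta\kappa)$, and $W=\lceil\sigma^{-1}\log(2+\kappa)\rceil$;
\item[(ii)] $n_{s,i}\ge\calL(m_i+n_i)\log(2+\kappa)/\beta^3$, $\sigma=\alpha$, and $W=\lceil\beta^2\kappa/\calL\rceil$.
\end{itemize}
Then $\bar R=\calO(\beta)$ with probability at least $1-\delta$. The implied constant depends only on $N$, $\gamma$, $G$, and $\Delta$.
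\end{corollary}

\begin{remark}
For $n_{s,i}\equiv n_s\ge8K$, choice (i) with $\beta=\sqrt{2K/n_s}$ gives $\bar R=\calO(\sqrt{K/n_s})$. The violation therefore vanishes whenever $n_s/K\to\infty$. Choice (ii) keeps the sampling rule of \cite{HLLM}, so relaxing the marginals alone already makes nearly linear samples sufficient when $\calL$ is bounded.

The gain concerns the size of each update and not the total work. For $\beta\ge1/K$ and fixed $\delta$, the smallest sample size in (i) uses $\calO(\calL K^2\beta^{-3}\log K)$ gradient entries in expectation over the whole run. The full-matrix bound \cite[Theorem 1]{HLLM} gives $\calO(\calL K^2\beta^{-2})$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined, up to constants, the worst-case stationarity violation of the \seralm\ method over polynomially many iterations, without assuming feasible subproblems or well-conditioned kernels. The method needs $K^{2-o(1)}$ samples per update, although its subproblems become feasible at order $K\log K$. Once the marginal constraints of the subproblems are relaxed, $\calO(K)$ samples suffice for any fixed accuracy.

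Several questions remain. We do not know whether the rate $\sqrt{K/n_s}$ is optimal for the \rseralm\ method, or whether its total work can match that of the full-matrix method. Our analysis does not cover the Kullback--Leibler variants in \cite{HLLM}, and we have not tested the relaxed method numerically.

\appendix

\section{Convergence of the \seralm\ method}\label{app:upper}

Let $\E_{t,i}$ denote expectation given everything that precedes the update of block $i$ in iteration $t$. The first lemma serves both methods. It adapts the conditional gradient analysis in \cite{LJ} and \cite[Appendix A]{HLLM}.

\begin{lemma}\label{lem:outer}
Suppose that Assumption \ref{as:lip} holds and that the iterates follow \eqref{eq:update} with plans $\tilde X_i^{(t+1)}$. For an integer $W\ge1$, let $t_0:=W\lfloor t/W\rfloor$, and let $T_i^{(t)}=T_i^{(t_0)}$ minimize $\inner{\nabla_if(X^{(t_0)}),\cdot}$ over $\calU(\mba_i,\mbb_i)$. Then
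\begin{equation}\label{eq:outerA}
R_i(X^{(t)})\le\inner{C_i^{(t)},X_i^{(t)}-T_i^{(t)}}+4L\bar d^2\sqrt NW\alpha.
\end{equation}
Moreover, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:outerB}
\frac1{t_{\max}}\sum_{t,i}\E_{t,i}\inner{C_i^{(t)},X_i^{(t)}-\tilde X_i^{(t+1)}}\le\frac{\Delta}{\alpha t_{\max}}+2L\bar d^2N\alpha+G\sqrt{\frac{N\log(2/\delta)}{2t_{\max}}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $F:=\nabla_if(X^{(t)})$ and $F_0:=\nabla_if(X^{(t_0)})$, and drop the other indices. Each update moves a block by at most $2\bar d\alpha$. Thus
$$\|F-C\|_*\le2L\bar d\sqrt N\alpha,\qquad\|F-F_0\|_*\le2L\bar d\sqrt N\alpha(W-1).$$
For any plan $U$,
$$\inner{F,X-U}=\inner{C,X-T}+\inner{F-C,X-T}+\inner{F-F_0,T-U}+\inner{F_0,T-U}.$$
The last term is nonpositive, and \eqref{eq:outerA} follows.

By Assumption \ref{as:lip}, a block update decreases $f$ by at least $\alpha\inner{C,X-\tilde X}-2L\bar d^2\alpha^2$. Summing over all updates gives
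$$\sum_{t,i}\inner{C_i^{(t)},X_i^{(t)}-\tilde X_i^{(t+1)}}\le\Delta/\alpha+2L\bar d^2N\alpha t_{\max}.$$
Given the past, each of these $Nt_{\max}$ terms lies in an interval of length $G$. Now (C2) yields \eqref{eq:outerB}.
\end{proof}

The next three lemmas concern a single block update. We call $\calI$ \emph{good} if some plan has support exactly $\calI$ and, for all row sets $A$ and column sets $B$,
\begin{equation}\label{eq:expand}
\mbb(\calN(A))\ge\min\{q|A|/4,\,2/3\},\qquad\mba(\calN(B))\ge\min\{q|B|/4,\,2/3\}.
\end{equation}
The following is a weighted version of the classical argument for perfect matchings in random bipartite graphs \cite{ER}.

\begin{lemma}\label{lem:good}
The sample $\calI$ is good with probability at least $1-\delta_0$.
\end{lemma}

\begin{proof}
We may assume $\delta_0<1$, which implies $q>4\mu$. Put $l_0:=\lceil2/q\rceil$, and let $|A|=l\le l_0$, so that $ql\le3$. The quantity $\mbb(\calN(A))$ is a sum of independent variables in $[0,\mu]$. Its mean is at least $1-e^{-ql}\ge5ql/16$. By (C1) with $\epsilon=1/5$,
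$$\mbb(\calN(A))\ge\tfrac45(1-e^{-ql})\ge ql/4,$$
except with probability $\exp(-ql/(160\mu))$. For $l=l_0$, the middle expression exceeds $2/3$, and this bound passes to larger sets by inclusion. Column sets are treated in the same way. Hence \eqref{eq:expand} fails with probability at most
$$\sum_{l\ge1}2K^le^{-ql/(160\mu)}\le\sum_{l\ge1}(\delta_0/2)^l\le\delta_0.$$

Assume now that \eqref{eq:expand} holds. Then no row or column is isolated. We claim that $\mbb(\calN(A))>\mba(A)$ for every nonempty proper row set $A$. Otherwise, the complement $B$ of $\calN(A)$ is nonempty and $\calN(B)$ is disjoint from $A$. It follows that $\mba(\calN(B))\le1-\mba(A)\le\mbb(B)$. Since $q|A|/4>\mba(A)$ and $q|B|/4>\mbb(B)$, condition \eqref{eq:expand} forces
$$\mba(A)\ge\mbb(\calN(A))\ge2/3\quad\text{and}\quad\mba(\calN(B))\ge2/3.$$
This contradicts disjointness and proves the claim.

Place a small mass $\epsilon>0$ on every index in $\calI$. By the claim, the remaining marginals still satisfy the supply-demand condition if $\epsilon$ is small enough. They can therefore be coupled within $\calI$, which produces a plan with support $\calI$.
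\end{proof}

For a good $\calI$, let $V(\calI)$ be the minimum of $\inner{C,\cdot}$ over the plans supported in $\calI$. Define $\err(Z):=\|Z\one-\mba\|_1+\|Z^\top\one-\mbb\|_1$.

\begin{lemma}\label{lem:repair}
If $\calI$ is good and $q\ge4\sqrt\mu$, then $V(\calI)\le\inner{C,Z}+2G\,\err(Z)$ for every $Z\ge0$ supported in $\calI$.
\end{lemma}

\begin{proof}
Let $Y$ and $(\uu,\vv)$ be primal and dual solutions of the linear program defining $V(\calI)$. Then $u_j+v_k\le c_{jk}\le G$ on $\calI$, and $u_j+v_k=c_{jk}\ge0$ on the support of $Y$. Shift the dual solution so that $\max_ju_j=\max_kv_k=:z$.

Let $B_1$ be the set of neighbors of a row with $u_j=z$. Then $\mbb(B_1)\ge q/4$, and $v_k\le G-z$ on $B_1$. Let $A_1$ consist of the rows from which $Y$ sends mass to $B_1$. Then $\mba(A_1)\ge q/4$, and $u_j\ge z-G$ on $A_1$. Since $q|A_1|/4\ge q^2/(16\mu)\ge1$, the set $B_2:=\calN(A_1)$ has $\mbb(B_2)\ge2/3$. On $B_2$ we have $v_k\le2G-z$.

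By symmetry, there is a row set $A_2$ with $\mba(A_2)\ge2/3$ on which $u_j\le2G-z$. The plan $Y$ gives mass at least $1/3$ to $A_2\times B_2$. Hence $0\le4G-2z$, that is, $z\le2G$. Every row and column meets the support of $Y$, so all entries of $\uu$ and $\vv$ are at least $-z$. Thus $\|\uu\|_\infty,\|\vv\|_\infty\le2G$, and
$$\inner{C,Z}\ge\inner{\uu,Z\one}+\inner{\vv,Z^\top\one}\ge V(\calI)-2G\,\err(Z).\qedhere$$
\end{proof}

We now show that the sample captures a $q^r$ fraction of any descent direction, up to small errors. The use of short alternating paths that survive sampling comes from matching theory \cite{HK,Blum}.

\begin{lemma}\label{lem:paths}
Suppose that $q\ge4\sqrt\mu$, and let $\tilde X$ be produced by the \seralm\ method from the plan $X$. For every plan $T$ and every integer $r\ge1$,
$$\E\inner{C,X-\tilde X}\ge q^r\Big(\inner{C,X-T}-\frac{4G}{r}\Big)-\lambda\ell-G\big(3\sqrt\chi+\delta_0\big).$$
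\end{lemma}

\begin{proof}
Let $\calI_1$ and $\calI_2$ be independent samples that contain each $(j,k)$ independently with probabilities $q$ and $\pi'_{jk}:=\min\{1,\gamma n_sx_{jk}\}$, respectively. Since $\min\{1,q+\pi'_{jk}\}\le\pi_{jk}$, we may couple them with $\calI$ so that $\calI_1\cup\calI_2\subseteq\calI$.

Consider the walks $\omega=(j_0,k_1,j_1,\ldots,k_r,j_r)$ with weights
$$\varrho(\omega):=a_{j_0}\prod_{l=1}^r\frac{t_{j_{l-1}k_l}}{a_{j_{l-1}}}\cdot\frac{x_{j_lk_l}}{b_{k_l}}.$$
These weights form a probability distribution. Under it, each forward pair $(j_{l-1},k_l)$ has law $T$ and each backward pair $(j_l,k_l)$ has law $X$. Let $d(\omega)\le r$ be the number of distinct forward pairs of $\omega$. Set $\xi(\omega):=q^{r-d(\omega)}$ if all of them lie in $\calI_1$, and $\xi(\omega):=0$ otherwise. Then $0\le\xi(\omega)\le1$ and $\E\xi(\omega)=q^r$. With $E_{jk}$ the matrix units, define
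$$D^+:=\frac1r\sum_\omega\varrho(\omega)\xi(\omega)\sum_{l=1}^rE_{j_{l-1}k_l},\qquad D^-:=\frac1r\sum_\omega\varrho(\omega)\xi(\omega)\sum_{l=1}^rE_{j_lk_l}.$$
The matrix $D^+$ is supported in $\calI_1$, and $0\le D^-\le X$. Moreover, $\E D^+=q^rT$ and $\E D^-=q^rX$. Along each walk, the column sums of the two inner sums agree, and their row sums agree except at $j_0$ and $j_r$. Therefore
$$\E\,\err(X-D^-+D^+)\le2q^r/r.$$

Let $\hat X$ have entries $(X-D^-)_{jk}/\pi'_{jk}$ on $\calI_2$ and zeros elsewhere. Given $\calI_1$, these entries are independent. Their means are $(X-D^-)_{jk}$, and their variances are at most $x_{jk}/(\gamma n_s)$. The $j$th row sum of $\hat X$ thus deviates from its conditional mean by at most $\sqrt{a_j/(\gamma n_s)}$ in expectation, and likewise for the columns. Summing, these deviations contribute at most $(\sqrt m+\sqrt n)/\sqrt{\gamma n_s}\le\sqrt{2\chi}$. So $Z:=\hat X+D^+$ is nonnegative and supported in $\calI$, and
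\begin{equation}\label{eq:Z}
\E Z=X+q^r(T-X),\qquad\E\,\err(Z)\le2q^r/r+\sqrt{2\chi}.
\end{equation}

By \eqref{eq:entropy} and $q\le\pi_{jk}\le1$, the objective of \eqref{eq:sub} at any plan $Y$ lies between $\inner{C,Y}-\lambda\ell$ and $\inner{C,Y}$. If $\calI$ is good, it follows that $\inner{C,\tilde X}\le V(\calI)+\lambda\ell$. Lemma \ref{lem:repair} then gives
$$\inner{C,\tilde X}\le\inner{C,Z}+2G\,\err(Z)+\lambda\ell.$$
If $\calI$ is not good, the right-hand side is still nonnegative, while $\inner{C,\tilde X}\le G$. Taking expectations and using \eqref{eq:Z}, Lemma \ref{lem:good}, and $2\sqrt2<3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Item (i) follows from Lemma \ref{lem:good} and a union bound over the $Nt_{\max}$ updates. For item (ii), combine \eqref{eq:outerA} for $W=1$ with Lemma \ref{lem:paths} for $T=T_i^{(t)}$. For every $r$, this gives
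$$R_i(X^{(t)})\le4L\bar d^2\sqrt N\alpha+\frac{4G}r+q^{-r}\Big[\E_{t,i}\inner{C_i^{(t)},X_i^{(t)}-\tilde X_i^{(t+1)}}+\lambda\ell+G(3\sqrt\chi+\delta_0)\Big].$$
Sum over $i$ and average over $t$. On the event \eqref{eq:outerB}, we obtain \eqref{eq:upper} because $q^{-r}\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Assumption \ref{as:family} gives $\mu=\Theta(1/K)$ and $q=\Theta(n_s/K^2)$. The feasibility claim is then immediate from Theorem \ref{thm:upper} (i).

Since $n_s\le K^2/2$, it suffices to prove $\bar R=\calO(\log(2/q)/\log K)$. For $q<K^{-1/3}$, this follows from $R\le NG$. Otherwise, $q\ge4\sqrt\mu$ for large $K$, and we have $\chi=\calO(K^{-2/3})$, $\ell=\calO(\log K)$, and $\delta_0=\exp(-\Omega(K^{2/3}))$. With $\delta=1/K$, the bracket in \eqref{eq:upper} is therefore $\calO(K^{-2\epsilon})$ for some constant $\epsilon>0$. Take $r:=\lfloor\epsilon\log K/\log(2/q)\rfloor$. If $r=0$, the claim again follows from $R\le NG$. If $r\ge1$, then $q^{-r}\le K^\epsilon$, and \eqref{eq:upper} yields $\bar R\le4NG/r+\calO(K^{-\epsilon})=\calO(\log(2/q)/\log K)$.
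\end{proof}

\section{The lower bound for the \seralm\ method}\label{app:lower}

One block defeats small values of $\lambda$, and the other defeats large values. The first block hides an improving cycle. A $3\times3$ example of this kind is used in \cite[Appendix B]{XWZ} to stall a method with small working sets.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
$$r:=\left\lceil\frac{(\eta+2)\log K}{\log(K^2/n_s)}\right\rceil\le\frac{(\eta+3)\log K}{\log(K^2/n_s)},\qquad\lambda_0:=\frac1{12r\log K}.$$
For large $K$, we have $2\le r<K$ and $q=(1-\gamma)n_s/K^2\ge1/K$. Let $f:=\inner{C_1,X_1}+\inner{C_2,X_2}$, with the following data.
\begin{itemize}
\item The matrix $C_1$ has zero diagonal, entries $-1/(2r)$ at the \emph{cheap} indices $(j,j+1\bmod K)$, and ones elsewhere. The initial point is $X_1^{(0)}:=I/K$.
\item The matrix $C_2$ is $(\one\one^\top-I)/(24r)$. The initial point is $X_2^{(0)}:=\one\one^\top/K^2$.
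\end{itemize}
Adding a constant to $C_1$ changes neither the iterates nor $R$, so we may take $G=2$. By Lemma \ref{lem:good} and $n_s\ge K\log^2K$, all samples in the first $\lfloor K^\eta\rfloor$ iterations are good, except with probability $o(1/K)$. It suffices to prove $R(X^{(t)})\ge1/(96r)$.

\medskip\noindent\emph{Case $\lambda\le\lambda_0$.}
We show by induction that all off-diagonal entries of $X_1^{(t)}$ are at most $K^{-3}$. Comparing with the plan that puts mass $1/K$ on each cheap index, we then get $R_1(X^{(t)})\ge(1-K^{-2})/(2r)\ge1/(4r)$.

Suppose that the property holds at iteration $t$. The diagonal entries are then at least $1/(2K)$, so $\pi_{jj}=1$ for large $K$. Off the diagonal, $\pi_{jk}\le n_s/K^2$. The probability that some $r$ cyclically consecutive cheap indices are all sampled is at most $K(n_s/K^2)^r\le K^{-\eta-1}$. Assume that this does not happen.

View the sampled off-diagonal indices as arcs on $\{1,\ldots,K\}$, and let $\Gamma$ be a simple directed cycle of such arcs. A run of cheap arcs has length at most $r-1$. Hence at least $|\Gamma|/r$ arcs of $\Gamma$ have cost one, and the total cost of $\Gamma$ is at least $|\Gamma|/(2r)$.

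Let $Y$ solve \eqref{eq:sub}, and suppose that it is positive on $\Gamma$. Moving the same small mass from each $(j,k)\in\Gamma$ to $(j,j)$ preserves feasibility. By optimality,
$$\sum_{(j,k)\in\Gamma}\big(c_{jk}+\lambda\log\pi_{jk}+\lambda\log y_{jk}\big)\le\lambda\sum_{(j,k)\in\Gamma}\log y_{jj}\le0.$$
Consequently,
$$\min_{(j,k)\in\Gamma}y_{jk}\le q^{-1}e^{-1/(2r\lambda)}\le K^{-5}.$$
The off-diagonal part of $Y$ is a circulation, so it is a sum of at most $K^2$ flows along simple cycles. Each of these flows has value at most $K^{-5}$. Thus every off-diagonal entry of $Y$ is at most $K^{-3}$, and \eqref{eq:update} preserves the property. The induction fails with total probability at most $1/K$.

\medskip\noindent\emph{Case $\lambda>\lambda_0$.}
Since $R_2(X)=(1-\Tr X_2)/(24r)$, it suffices to show that every subproblem solution $Y$ in the second block has $\Tr Y\le3/4$. Consider the following two events for its sample.
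\begin{itemize}
\item[(a)] For all row sets $A$ and column sets $B$ of size at least $K/10$, the sum of $1/\pi_{jk}$ over $\calI\cap(A\times B)$ is at least $K^2/200$.
\item[(b)] At most $K/5$ sampled diagonal indices have $\pi_{jj}<1/10$.
\end{itemize}
By (C1), event (a) fails with probability at most $4^K\exp(-qK^2/800)$. By (C2), event (b) fails with probability at most $e^{-K/50}$. As $qK^2\ge(1-\gamma)K\log^2K$, both events hold in all iterations, except with probability $o(1/K)$.

For a good sample, $Y$ is positive on $\calI$, because $h$ has slope $-\infty$ at zero. The Lagrange conditions then give positive vectors $\check\uu$, $\check\vv$ with $y_{jk}=\check u_j\check v_ke^{-c_{jk}/\lambda}/\pi_{jk}$ on $\calI$. Here $e^{-c_{jk}/\lambda}\ge K^{-1/2}$, since $\lambda>\lambda_0$.

Suppose that $\Tr Y>3/4$. Then more than $K/2$ indices satisfy $y_{jj}\ge1/(2K)$. By (b), a set $J$ of at least $3K/10$ of them also satisfies $\pi_{jj}\ge1/10$. Hence $\check u_j\check v_j\ge1/(20K)$ on $J$. Let $A$ and $B$ consist of the $j\in J$ for which $\check u_j$ is at least, respectively at most, its median over $J$. Both sets have at least $K/10$ elements. For $(j,k)\in A\times B$, we have $\check u_j\check v_k\ge\check u_k\check v_k\ge1/(20K)$. By (a),
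$$1\ge\sum_{(j,k)\in A\times B}y_{jk}\ge\frac{K^{-1/2}}{20K}\cdot\frac{K^2}{200}=\frac{\sqrt K}{4000},$$
which is false for large $K$. This completes the proof.
\end{proof}

\section{Convergence of the \rseralm\ method}\label{app:relaxed}

Throughout this appendix, $\lambda\ell\le G$. We first fix one block update, and with it $C$ and the probabilities $\pi_{jk}$.

\begin{lemma}\label{lem:kkt}
For every index set $\calI$, subproblem \eqref{eq:rsub} has a unique solution $Y=Y(\calI)$. Define the prices $u_j:=\phi'((Y\one)_j;a_j)$ and $v_k:=\phi'((Y^\top\one)_k;b_k)$. Then
\begin{equation}\label{eq:kkt}
\lambda\log(\pi_{jk}y_{jk})=G-c_{jk}-u_j-v_k\quad\text{for all}~(j,k)\in\calI.
\end{equation}
Moreover, $Y\one\le\mba$, $Y^\top\one\le\mbb$, and all prices lie in $[0,2G]$. The matrix $\tilde X$ in Algorithm \ref{alg:rs} is well defined, is a plan, and satisfies $\tilde X\ge e^{-\beta}Y$.
\end{lemma}

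\begin{proof}
The objective is continuous, strictly convex, and coercive. Its unique minimizer is positive on $\calI$, because $h$ has slope $-\infty$ at zero and the other terms are continuously differentiable. The first-order condition is \eqref{eq:kkt}.

The prices are nonnegative. If $(Y\one)_j>a_j$, then $u_j>\tau\beta=2G$. In that case, \eqref{eq:kkt} gives $y_{jk}\le q^{-1}e^{-G/\lambda}\le q^{-1}e^{-\ell}<\underline\mu/K^2$ for all $k$, a contradiction. Thus $Y\one\le\mba$ and $u_j\le2G$. The columns are treated in the same way.

By \eqref{eq:kkt}, $Y=\Diag(e^{-\uu/\lambda})\,\Xi\,\Diag(e^{-\vv/\lambda})$. Substituting this into the definition of $u_j$ and solving for $u_j$ gives
$$\frac{u_j}\lambda=\frac{\tau}{\tau+\lambda}\log_+\frac{e^\beta(\Xi e^{-\vv/\lambda})_j}{a_j},$$
and similarly for $v_k$. So $(e^{-\uu/\lambda},e^{-\vv/\lambda})$ is a fixed point of \eqref{eq:sinkhorn}. In logarithmic variables, each half-step of \eqref{eq:sinkhorn} contracts the maximum norm by the factor $\tau/(\tau+\lambda)$. The initial error is at most $2G/\lambda$. After $s_{\max}$ subiterations, the errors in both $\log\check\uu$ and $\log\check\vv$ are therefore at most $(2G/\lambda)\cdot\lambda/(4\tau)=\beta/4$. It follows that $e^{-\beta}Y\le Y'\le Y$. The two deficits in step 5 are then nonnegative and have equal sums, which proves the last claim.
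\end{proof}

For every index, sampled or not, define
$$\varepsilon_{jk}(\calI):=\max\{G-c_{jk}-u_j-v_k,\,0\},\qquad g_{jk}:=(1/a_j+1/b_k)^{-1}.$$
The dual violations $\varepsilon_{jk}$ are never computed by the algorithm. The key point is that an entry with a large violation would have received a large mass had it been sampled. This is a quantitative analogue of the sampling lemma of G\"artner and Welzl \cite{GW}.

\begin{lemma}\label{lem:loo}
For every $(j,k)$,
$$\E\,\varepsilon_{jk}(\calI)\le\frac{8G}{\beta g_{jk}n_sp_{jk}}\,\E\min\{\beta g_{jk},\tilde x_{jk}\}.$$
\end{lemma}

\begin{proof}
If $(j,k)\in\calI$, then $\varepsilon_{jk}(\calI)=0$, by \eqref{eq:kkt} and $\pi_{jk}y_{jk}\le1$.

Now let $(j,k)\notin\calI$, and put $\calI^+:=\calI\cup\{(j,k)\}$ and $y^+:=Y(\calI^+)_{jk}$. Denote by $\dot Y$, $\dot\uu$, $\dot\vv$ the changes in the solution and the prices when $\calI$ is replaced by $\calI^+$. Subtracting the two versions of \eqref{eq:kkt} shows that $(\dot u_{j'}+\dot v_{k'})\dot y_{j'k'}\le0$ for every $(j',k')\in\calI$. Summing over $\calI$ yields
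$$\inner{\dot\uu,\dot Y\one}+\inner{\dot\vv,\dot Y^\top\one}\le(\dot u_j+\dot v_k)\,y^+.$$
The function $\phi'(\cdot;a)$ is nondecreasing and Lipschitz with constant $\tau e^\beta/a\le4G/(\beta a)$. Hence $\dot u_{j'}(\dot Y\one)_{j'}\ge\beta a_{j'}\dot u_{j'}^2/(4G)$ for every row $j'$, and likewise for the columns. Keeping only row $j$ and column $k$, and using the Cauchy--Schwarz inequality, we obtain
$$\frac{\beta g_{jk}}{4G}(\dot u_j+\dot v_k)^2\le\frac{\beta}{4G}\big(a_j\dot u_j^2+b_k\dot v_k^2\big)\le(\dot u_j+\dot v_k)\,y^+.$$
Thus $0\le\dot u_j+\dot v_k\le4Gy^+/(\beta g_{jk})$. Since $\varepsilon_{jk}(\calI^+)=0$ and $\varepsilon_{jk}(\calI)\le G$, we conclude that
$$\varepsilon_{jk}(\calI)\le G\psi,\qquad\psi:=\min\Big\{1,\frac{4\,Y(\calI\cup\{(j,k)\})_{jk}}{\beta g_{jk}}\Big\}.$$

The variable $\psi$ depends only on $\calI\setminus\{(j,k)\}$, so it is independent of whether $(j,k)$ is sampled. Therefore
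$$\E\,\varepsilon_{jk}(\calI)\le G(1-\pi_{jk})\,\E\psi=G\,\frac{1-\pi_{jk}}{\pi_{jk}}\,\E\min\Big\{1,\frac{4\,Y(\calI)_{jk}}{\beta g_{jk}}\Big\}.$$
Finally, $(1-\pi_{jk})/\pi_{jk}\le1/(n_sp_{jk})$, and $Y(\calI)\le e^\beta\tilde X\le2\tilde X$ by Lemma \ref{lem:kkt}. The claim follows.
\end{proof}

For a plan $T$, define
$$z_{jk}:=\frac{\sigma\gamma\min\{\beta g_{jk},\tilde x_{jk}\}}{p_{jk}},\qquad Q:=\sum_{j,k}\frac{t_{jk}}{(m+n)g_{jk}}\,z_{jk}.$$
The weights in $Q$ sum to one, because $\sum_{j,k}t_{jk}(1/a_j+1/b_k)=m+n$.

\begin{lemma}\label{lem:gap}
For every plan $T$,
$$\E\inner{C,\tilde X-T}\le5\beta G+\lambda\ell+\frac{8G\chi}{\beta\sigma}\,\E Q.$$
\end{lemma}

\begin{proof}
Let $\bar C:=G\one\one^\top-C$, whose entries lie in $[0,G]$. By the definition of $\varepsilon_{jk}$,
$$\inner{\bar C,T}\le\inner{\uu,\mba}+\inner{\vv,\mbb}+\sum_{j,k}t_{jk}\varepsilon_{jk}.$$
If $u_j>0$, then $(Y\one)_j\ge e^{-\beta}a_j\ge(1-\beta)a_j$, and likewise for the columns. The prices are at most $2G$. Using \eqref{eq:kkt} and \eqref{eq:entropy}, we get
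\begin{align*}
\inner{\uu,\mba}+\inner{\vv,\mbb}&\le4\beta G+\sum_{(j,k)\in\calI}y_{jk}(u_j+v_k)\\
&=4\beta G+\inner{\bar C,Y}-\lambda\sum_{(j,k)\in\calI}y_{jk}\log(\pi_{jk}y_{jk})\le4\beta G+\inner{\bar C,Y}+\lambda\ell.
\end{align*}
Also, $\tilde X\ge(1-\beta)Y$ gives $\inner{\bar C,Y}\le\inner{\bar C,\tilde X}+\beta G$. Both $\tilde X$ and $T$ have mass one, so
$$\inner{C,\tilde X-T}=\inner{\bar C,T-\tilde X}\le5\beta G+\lambda\ell+\sum_{j,k}t_{jk}\varepsilon_{jk}.$$
Take expectations and apply Lemma \ref{lem:loo}, noting that $(m+n)/(\gamma n_s)\le\chi$.
\end{proof}

It remains to bound the sum of the $Q$'s over time. As in the reweighting arguments of \cite{Clarkson,Assadi}, we use that a sampling probability cannot grow geometrically for long.

\begin{proof}[Proof of Theorem \ref{thm:relaxed}]
By Lemma \ref{lem:kkt}, the method is well defined and all $X_i^{(t)}$ and $H_i^{(t)}$ are plans. Fix a block. The denominator of $w_{jk}$ in \eqref{eq:sampling} is at most $\sqrt{mn}\le K$. Hence $g_{jk}$ and $h_{jk}$ are both at most $\min\{a_j,b_k\}\le Kw_{jk}$. It follows that
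\begin{equation}\label{eq:range}
1\le\frac{p_{jk}^{(t)}}{(1-\gamma)w_{jk}}\le1+\kappa,\qquad0\le z_{jk}^{(t)}\le\sigma\beta\kappa\le1.
\end{equation}
The update of the reference plan gives
$$p_{jk}^{(t+1)}\ge(1-\sigma)p_{jk}^{(t)}+\sigma\gamma\tilde x_{jk}^{(t+1)}\ge p_{jk}^{(t)}(1-\sigma)\big(1+z_{jk}^{(t)}\big).$$
We have $z\le2\log(1+z)$ on $[0,1]$, and $-\log(1-\sigma)\le2\sigma$ for $\sigma\le1/2$. Therefore
$$z_{jk}^{(t)}\le2\log\big(p_{jk}^{(t+1)}/p_{jk}^{(t)}\big)+4\sigma.$$
By telescoping and \eqref{eq:range}, the sum of $z_{jk}^{(t)}$ over at most $W$ consecutive iterations is bounded by
$$\Lambda:=2\log(2+\kappa)+4\sigma W>1.$$

Let $Q_i^{(t)}\in[0,1]$ be the quantity $Q$ for the plan $T_i^{(t)}$ of Lemma \ref{lem:outer}. This plan is determined by the past, and it is constant on each window $\{t_0,\ldots,t_0+W-1\}$. So the sum of $Q_i^{(t)}$ over a window is at most $\Lambda$. Since $t_{\max}\ge W\log(2/\delta)\ge W$, there are at most $2t_{\max}/W$ windows. By (C3), with probability at least $1-\delta/2$,
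\begin{equation}\label{eq:Qsum}
\frac1{t_{\max}}\sum_{t,i}\E_{t,i}Q_i^{(t)}\le\frac{4N\Lambda}{W}+\frac{2\log(2/\delta)}{t_{\max}}\le\frac{6N\Lambda}{W}.
\end{equation}
On the other hand, \eqref{eq:outerA} and Lemma \ref{lem:gap} give
$$R_i(X^{(t)})\le\E_{t,i}\inner{C_i^{(t)},X_i^{(t)}-\tilde X_i^{(t+1)}}+4L\bar d^2\sqrt NW\alpha+5\beta G+\lambda\ell+\frac{8G\chi}{\beta\sigma}\,\E_{t,i}Q_i^{(t)}.$$
Sum over $i$ and average over $t$. The events \eqref{eq:outerB} and \eqref{eq:Qsum} hold together with probability at least $1-\delta$. On them, $\bar R\le\calE_W+5NG\beta+48NG\chi\Lambda/(\beta\sigma W)$, which is \eqref{eq:relaxed}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relaxed}]
Both choices satisfy $\lambda\ell\le G$, $\sigma\le1/2$, $\sigma\beta\kappa\le1$, and $t_{\max}\ge W\log(2/\delta)$. In both cases,
$$\alpha t_{\max}\ge1/\beta,\qquad L\bar d^2W\alpha\le\beta,\qquad\log(2/\delta)/t_{\max}\le\beta^2,\qquad\lambda\ell=\beta G,$$
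so $\calE_W=\calO(\beta)$. In case (i), $\chi\le\beta^2/\gamma$ and $\sigma W\ge\log(2+\kappa)$. In case (ii), $\chi\le\beta^3/(\gamma\calL\log(2+\kappa))$ and $\sigma W=\beta/\calL$. Either way, the bracket in \eqref{eq:relaxed} is $\calO(\beta/\gamma)$.
\end{proof}

\end{document}
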